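\documentclass[final,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\D}{{\mathrm{d}}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\begin{document}

\begin{frontmatter}

\title{{\em Maxallent} without Decomposition Theorems:\\ a Short Proof and the Case of Tied Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Which distributions are the most random under given values of moments? Gorban's Maxallent
theorem identifies two answers: the minimizers of the various $f$-divergences and the
minima of the Markov order. The known proof first computes the cone of velocities of all
Markov chains by means of two decomposition theorems. We give a proof that needs no
description of this cone. For finitely many states and a positive equilibrium $P^*$, a
positive distribution is a conditional local minimum of the Markov order if and only if
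the ratios $p_i/p_i^*$ are a non-decreasing function $g$ of a linear combination of the
moment functions. One implication takes the shortest vector of a polytope, and the other
is a telescoping sum. The original statement asks for a strictly monotonic $g$. We obtain
this when the ratios are pairwise distinct, show on three states that it can fail
otherwise, and find exactly when it holds. For all positive distributions, ties included,
the local minima coincide with the global minima of the order and with the minimizers of
strictly convex, possibly non-differentiable, $f$-divergences.
\end{abstract}

\end{frontmatter}

\section{Introduction}

In 1957, Jaynes \cite{Jaynes} proposed to complete partial knowledge of a distribution by
maximizing its entropy. A few years later, R\'enyi \cite{Renyi}, Csisz\'ar \cite{Csiszar}
and Morimoto \cite{Morimoto} found a whole family of functionals that can play the same
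role, the $f$-divergences
\begin{equation}\label{Div}
\boxed{H_h(P\|P^*)=\sum_i p_i^*\,h\left(\frac{p_i}{p_i^*}\right),\qquad h \mbox{ convex}.}
\end{equation}
Each $h$ gives its own estimate. To avoid the choice, Gorban, Gorban and Judge \cite{GGJ}
ordered the distributions directly by the action of Markov processes. Gorban
\cite[Theorem~1]{Maxallent} then related the minima of this order to the minimizers of
all the functionals (\ref{Div}). The subject of this paper is a simpler proof of that
theorem.

Throughout, there are $n$ states, $\Delta^{n-1}$ is the simplex of distributions
$P=(p_i)$, and the equilibrium $P^*\in\Delta^{n-1}$ is positive. The moments are given by
a real matrix $m=(m_{ri})$ ($r=0,\ldots,k$; $i=1,\ldots,n$) with $m_{0i}=1$. Its columns
are denoted by $m_i\in\mathbb{R}^{k+1}$. The manifold of conditions is
$L=\{P\in\mathbb{R}^n \mid mP=M\}$, where $M_0=1$, and $L_+$ is the set of positive
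distributions in $L$.

\subsection{The first description: a monotonic function}

Let $h$ be differentiable and strictly convex. The Lagrange equations for a minimum of
(\ref{Div}) on $L_+$ are $h'(p_i/p_i^*)=\lambda\cdot m_i$. In terms of the function $g$
inverse to $h'$ they become
\begin{equation}\label{Form}
\boxed{p_i=p_i^*\,g(\lambda\cdot m_i)\quad (i=1,\ldots,n),\qquad \lambda\in\mathbb{R}^{k+1}.}
\end{equation}
Together with $P\in L$, this is system (3) of \cite{Maxallent}. We call a function $g$ on
$\mathbb{R}$ {\em admissible} if it is non-decreasing and its image is $(0,\infty)$. Such
a function has no jumps, so it is continuous. Decreasing functions give nothing new, since
the signs of $\lambda$ and of the argument of $g$ can be changed together.

\subsection{The second description: the Markov order}

Write $\mathbf{Q}(P,P^*)$ for the set of velocities $\D P/\D t$ at $P$ of all
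continuous-time Markov chains, reversible or not, that have $P^*$ as an equilibrium.

\begin{definition}[\cite{Maxallent}]
A distribution $P^0\in L_+$ is a local minimum of the Markov order on $L$ when
\begin{equation}\label{Local}
\boxed{(P^0+\mathbf{Q}(P^0,P^*))\cap L=\{P^0\},}
\end{equation}
that is, when $mv\neq0$ for every non-zero $v\in\mathbf{Q}(P^0,P^*)$.
\end{definition}

Theorem~1 of \cite{Maxallent} asserts that (\ref{Local}) holds exactly when $P^0$ has the
form (\ref{Form}) with a {\em strictly} increasing admissible $g$. It is interpreted there
as saying that each minimum of the order minimizes some strictly convex divergence.

The word ``strictly'' in the condition on $g$ needs a correction: if two of the ratios
$p_i^0/p_i^*$ are equal, a local minimum may admit no such $g$. We prove the equivalence
for all $P^0\in L_+$ with admissible $g$, and in its original wording when the ratios are
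pairwise distinct (Theorem~\ref{Main}). Section~\ref{Sec:Ties} gives a counterexample with
a tie and settles the original wording in all the remaining cases. The interpretation by
strictly convex divergences is valid on the whole of $L_+$, provided that $h$ may have
corners (Corollary~\ref{Global}).

\subsection{Main tools: a shortest vector and a telescoping sum}

The proof in \cite{Maxallent}, the only one known to us, has four steps. A chain is
decomposed into cycles by an analysis of extreme rays. The velocity of a cycle is
decomposed into two-state velocities by induction on its length (see also \cite{GGJ,LocalEq}).
The resulting polyhedral cone is separated from $L$ by a linear functional. Finally, $g$
is obtained by interpolation.

The first two steps can be omitted, because neither implication needs the exact shape of
the cone. To derive (\ref{Form}) from (\ref{Local}), it is enough to know {\em some}
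velocities, and the reversible chains supply them. The multiplier $\lambda$ is then the
shortest vector of an explicit polytope. To derive (\ref{Local}) from (\ref{Form}), we
need a single inequality for {\em all} velocities. It follows from the balance equations
applied to a primitive of $g$.

The ingredients have earlier sources. The plan of separation followed by interpolation,
and the choice of rates in Proposition~\ref{Some}, are Gorban's \cite{Maxallent}. The
shortest vector argument is the standard proof of Gordan's alternative \cite{Gordan}. The
telescoping sum is the usual computation for Morimoto's $H$-theorem (\cite{Morimoto},
\cite[Sec.~3.1]{GGJ}), written here in the Legendre conjugate variable. In economics,
Peleg and Yaari \cite{PelegYaari} and Dybvig and Ross \cite{DybvigRoss} characterized the
choices of all risk-averse agents by supporting prices. This is the counterpart of
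(\ref{Form}) without Markov chains, and the connection between ties and corners of the
objective is familiar in that setting. Lostaglio and Korzekwa \cite{LK} described
reachability by time-dependent Markov processes through continuous thermomajorization.
No result of these works is assumed below.

\section{Velocities of Markov chains}

Let $q_{ij}\geq0$ be the rate of the jump from state $j$ to state $i\neq j$, and put
$w_{ij}=q_{ij}p_j^*$, $w_{ii}=0$. The master equation
$\D p_i/\D t=\sum_{j\neq i}(q_{ij}p_j-q_{ji}p_i)$ has the equilibrium $P^*$ if and only if
\begin{equation}\label{Balance}
\sum_j w_{ij}=\sum_j w_{ji}\quad (i=1,\ldots,n).
\end{equation}
Fix a positive distribution $P^0$ and introduce the notation
$$x_i=\frac{p_i^0}{p_i^*},\qquad J=\{(i,j)\mid x_i>x_j\},\qquad \gamma^{ij}=e_j-e_i,$$
where $e_1,\ldots,e_n$ is the standard basis. By definition,
$\mathbf{Q}=\mathbf{Q}(P^0,P^*)$ consists of the vectors $v$ with coordinates
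\begin{equation}\label{Velocity}
\boxed{v_i=\sum_j (w_{ij}x_j-w_{ji}x_i)=\sum_j w_{ij}(x_j-x_i),}
\end{equation}
where $w$ runs over the non-negative solutions of (\ref{Balance}).

\begin{proposition}\label{Some}
For any numbers $c_{ij}\geq0$, the vector $\sum_{(i,j)\in J}c_{ij}\gamma^{ij}$ belongs to
$\mathbf{Q}$.
\end{proposition}
\begin{proof}
Take $w_{ij}=w_{ji}=c_{ij}/(x_i-x_j)$ for $(i,j)\in J$, and $w_{ij}=0$ if $x_i=x_j$. A
symmetric $w$ satisfies (\ref{Balance}). In (\ref{Velocity}), the pair $(i,j)\in J$
contributes $-c_{ij}$ to $v_i$ and $c_{ij}$ to $v_j$.
\end{proof}

\begin{proposition}\label{All}
Let $x_i=g(\psi_i)$ for all $i$, where $\psi\in\mathbb{R}^n$ and $g$ is admissible. Then
$\psi\cdot v<0$ for every non-zero $v\in\mathbf{Q}$.
\end{proposition}
\begin{proof}
Let $G'=g$. As $g$ is continuous and non-decreasing, $g(a)(b-a)\leq G(b)-G(a)$ for all real
$a,b$, with equality only if $g(a)=g(b)$. By the first expression in (\ref{Velocity}), and
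then by (\ref{Balance}),
\begin{equation}\label{Telescope}
\boxed{\psi\cdot v=\sum_{i,j}w_{ij}\,g(\psi_j)(\psi_i-\psi_j)
\leq\sum_{i,j}w_{ij}\bigl(G(\psi_i)-G(\psi_j)\bigr)=0.}
\end{equation}
Equality forces $x_i=x_j$ whenever $w_{ij}>0$. In that case the second expression in
(\ref{Velocity}) gives $v=0$.
\end{proof}

\section{Equivalence of the two descriptions}

Associate with $P^0$ the polytope
$$\boxed{D={\rm conv}\{m_i-m_j\mid (i,j)\in J\}\subset\mathbb{R}^{k+1}.}$$

\begin{theorem}\label{Main}
For $P^0\in L_+$ the following conditions are equivalent:
\begin{enumerate}
\item[\rm(i)] $P^0$ is a local minimum of the Markov order on $L$;
\item[\rm(ii)] $0\notin D$;
\item[\rm(iii)] $P^0$ has the form (\ref{Form}) for some $\lambda$ and some admissible $g$.
\end{enumerate}
If the ratios $x_i$ are pairwise distinct, $g$ in {\rm(iii)} can be chosen strictly
increasing.
\end{theorem}

\begin{proof}
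(i)$\Rightarrow$(ii). Suppose that a convex combination $\sum_J c_{ij}(m_i-m_j)$ is zero.
The vector $v=\sum_J c_{ij}\gamma^{ij}$ lies in $\mathbf{Q}$ by Proposition~\ref{Some}, and
$mv=0$. It is non-zero because $x\cdot v=-\sum_J c_{ij}(x_i-x_j)<0$. This contradicts (i).

(ii)$\Rightarrow$(iii). If $J$ is empty, then $P^0=P^*$, and we take $\lambda=0$,
$g=\exp$. Otherwise let $\lambda\neq0$ be the shortest vector in $D$. For $d\in D$, the
function $|\lambda+t(d-\lambda)|^2$ on $[0,1]$ is smallest at $t=0$, so
$\lambda\cdot d\geq|\lambda|^2>0$. Hence the numbers $\psi_i=\lambda\cdot m_i$ satisfy
\begin{equation}\label{Order}
x_i>x_j\ \Rightarrow\ \psi_i>\psi_j .
\end{equation}
Equivalently, $\psi_i\leq\psi_j$ implies $x_i\leq x_j$. Join the points $(\psi_i,\ln x_i)$
from left to right by segments, and continue this broken line in both directions with
slope $1$. The result is the graph of $\ln g$ for an admissible $g$ with $g(\psi_i)=x_i$.
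If the $x_i$ are distinct, no segment is horizontal, and $g$ is strictly increasing.

(iii)$\Rightarrow$(i). Apply Proposition~\ref{All} with $\psi_i=\lambda\cdot m_i$. For
non-zero $v\in\mathbf{Q}$ it gives $\lambda\cdot mv=\psi\cdot v<0$, so $mv\neq0$.
\end{proof}

This completes the proof of the main theorem. Its corollaries in \cite{Maxallent} also
admit short proofs. They concern three relations between distributions:
\begin{itemize}
\item $P\succ^0P'$ if $P'=e^KP$, where $\D P/\D t=KP$ is a master equation with
equilibrium $P^*$;
\item the global Markov order $\succ$, which is the smallest closed transitive relation on
$\Delta^{n-1}$ that contains $\succ^0$;
\item $P>_HP'$ if $H_h(P\|P^*)>H_h(P'\|P^*)$ for every strictly convex $h$.
\end{itemize}
We call $P^0$ {\em minimal} in $L_+$ for a relation $R$ if $P^0\,R\,P^1$ holds for no
$P^1\in L_+\setminus\{P^0\}$.

\begin{corollary}\label{Global}
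For $P^0\in L_+$, each of the following conditions is equivalent to {\rm(i)}:
\begin{enumerate}
\item[\rm(iv)] $P^0$ minimizes $H_h(\cdot\|P^*)$ on $L_+$ for some strictly convex, not
necessarily differentiable, $h$;
\item[\rm(v)] $P^0$ is minimal in $L_+$ for $>_H$;
\item[\rm(vi)] $P^0$ is minimal in $L_+$ for $\succ$;
\item[\rm(vii)] $P^0$ is minimal in $L_+$ for $\succ^0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let (i) hold, and take $\psi$ and $g$ from the proof of Theorem~\ref{Main}. Put
$$\eta(s)=\min\{y\mid g(y)=s\}\quad(s>0),\qquad h(z)=\int_0^z\eta(s)\,\D s .$$
The function $\eta$ is strictly increasing and equals $\ln s+{\rm const}$ near zero. Thus
$h$ is strictly convex and continuous on $[0,\infty)$. Since $g(\psi_i)=x_i$, we have
$\eta(s)<\psi_i$ for $s<x_i$ and $\eta(s)>\psi_i$ for $s>x_i$. Therefore
$h(z)-h(x_i)>\psi_i(z-x_i)$ for $z\neq x_i$. Summation with the weights $p_i^*$ gives
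\begin{equation}\label{Support}
H_h(P\|P^*)-H_h(P^0\|P^*)>\psi\cdot(P-P^0)\qquad(P\in\Delta^{n-1},\ P\neq P^0).
\end{equation}
The right hand side vanishes on $L$, which proves (iv) and (v). The relation
$H_h(P\|P^*)\geq H_h(P'\|P^*)$ is closed and transitive. It contains $\succ^0$ by Jensen's
inequality (see the Appendix), so it contains $\succ$. Hence (\ref{Support}) also gives
(vi) and (vii).

Now let (i) fail. It is enough to find $P^1\in L_+\setminus\{P^0\}$ with $P^0\succ^0P^1$.
Indeed, then $P^0>_HP^1$ by the Appendix, and all of (iv)--(vii) fail.

As $0\in D$, there is a non-zero $v=\sum_J c_{ij}\gamma^{ij}$ with $c_{ij}\geq0$ and
$mv=0$. Choose such an expansion of $v$ with the smallest support $I\subset J$. The vectors
$\gamma^{ij}$, $(i,j)\in I$, are linearly independent, since otherwise we could subtract a
multiple of a linear dependence and shrink the support. Let $V$ be their span. For
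$b\in\mathbb{R}^I$ define
$$K(b)P=\sum_{(i,j)\in I}\frac{b_{ij}}{x_i-x_j}
\left(\frac{p_i}{p_i^*}-\frac{p_j}{p_j^*}\right)\gamma^{ij},\qquad
F(b)=e^{K(b)}P^0-P^0 .$$
For $b\geq0$, $K(b)$ is the generator of a chain from the proof of Proposition~\ref{Some}.
The map $F:\mathbb{R}^I\to V$ is smooth and $F(b)=\sum_I b_{ij}\gamma^{ij}+O(|b|^2)$, so its
differential at zero is invertible. By the inverse function theorem, $F(b)=\varepsilon v$
has a solution $b=\varepsilon c+O(\varepsilon^2)$. For small $\varepsilon>0$, both $b$ and
$P^1=P^0+\varepsilon v$ are positive, and this $P^1$ is the required point.
\end{proof}

The description of the cone, which is the starting point in \cite{Maxallent}, can now be
recovered as a consequence.

\begin{corollary}\label{Cone}
For positive $P^0$, the set $\mathbf{Q}$ is the cone $C$ of all non-negative combinations
of the vectors $\gamma^{ij}$, $(i,j)\in J$. If $P^0\succ P^1$, then $P^1-P^0\in\mathbf{Q}$.
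\end{corollary}
\begin{proof}
Proposition~\ref{Some} gives $C\subset\mathbf{Q}$. Let $u\notin C$. Since $C$ is finitely
generated, Farkas' lemma provides $\psi\in\mathbb{R}^n$ with $\psi\cdot u>0$ and
$\psi\cdot\gamma^{ij}\leq0$ for $(i,j)\in J$. Add a small positive multiple of $x$ to
$\psi$. Then (\ref{Order}) holds, and still $\psi\cdot u>0$. The constructions of $g$ and
$h$, and inequality (\ref{Support}), used no property of $\psi$ other than (\ref{Order}).
So $u\notin\mathbf{Q}$ by Proposition~\ref{All}. If $u=P^1-P^0$, then (\ref{Support}) gives
$H_h(P^1\|P^*)>H_h(P^0\|P^*)$, which excludes $P^0\succ P^1$.
\end{proof}

\section{Example: three states and tied ratios}\label{Sec:Ties}

Take $n=3$, $P^*=(\frac13,\frac13,\frac13)$, and the moment condition $p_2+2p_3=\frac34$.
Consider
$$P^0=\left(\tfrac12,\tfrac14,\tfrac14\right),\qquad x=\left(\tfrac32,\tfrac34,\tfrac34\right).$$
By (\ref{Velocity}), every velocity at $P^0$ has $v_2=\frac34w_{21}\geq0$ and
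$v_3=\frac34w_{31}\geq0$. If $mv=0$, then $v_2+2v_3=0$ and $v_1+v_2+v_3=0$, so $v=0$. Thus
$P^0$ is a local minimum. However, (\ref{Form}) requires
$$g(\lambda_0)=\tfrac32,\qquad g(\lambda_0+\lambda_1)=g(\lambda_0+2\lambda_1)=\tfrac34 .$$
For a strictly monotonic $g$, the last two values force $\lambda_1=0$, in contradiction
with the first. So the original wording of the theorem fails at $P^0$.

The gap in \cite{Maxallent} is at the interpolation step. There $\psi_i$ is written as a
function of $x_i$, although separation does not give $\psi_i=\psi_j$ when $x_i=x_j$.
Writing $x_i$ as a function of $\psi_i$ removes the difficulty. In agreement with
Corollary~\ref{Global}, our $P^0$ does minimize a strictly convex divergence. One can take
$h(z)=z^2+|z-\frac34|$: it has the subgradients $4,\frac52,1$ at $x_1,x_2,x_3$, and these
are the numbers $\lambda\cdot m_i$ for $\lambda=(4,-\frac32)$.

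In this example, $L_+$ consists of the points $(\frac14+s,\frac34-2s,s)$ with
$0<s<\frac38$. Condition (ii) selects the segment $\frac16\leq s\leq\frac14$, and the
strictly increasing functions $g$ produce its interior. The next proposition describes the
general situation.

\begin{proposition}\label{Strict}
Let $S\subset L_+$ be the set of local minima of the Markov order, and let $S'\subset L_+$
be the set of distributions (\ref{Form}) with strictly increasing admissible $g$.
\begin{enumerate}
\item[\rm(a)] A distribution $P^0\in L_+$ belongs to $S'$ if and only if
$D\cap E=\emptyset$, where $E={\rm span}\{m_i-m_j\mid x_i=x_j\}$.
\item[\rm(b)] $S$ is the closure of $S'$ in $L_+$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) If $P^0\in S'$, the functional $d\mapsto\lambda\cdot d$ is zero on $E$ and positive on
$D$, so these sets are disjoint. Conversely, let $D\cap E=\emptyset$. If $D$ is empty, take
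$\lambda=0$, $g=\exp$. Otherwise let $\lambda$ be the shortest vector in the orthogonal
projection of $D$ onto $E^\perp$. As before, $\lambda\cdot d\geq|\lambda|^2>0$ on $D$,
which gives (\ref{Order}). In addition, $x_i=x_j$ now implies $\psi_i=\psi_j$. Therefore the
broken line in the proof of Theorem~\ref{Main} has no horizontal segment.

(b) Strict inequalities between the ratios survive small changes of $P^0$, so the condition
$0\in D$ is open. By Theorem~\ref{Main}, $S$ is closed in $L_+$ and contains $S'$.

Let $P^0\in S$. Then $x_i=g(\psi_i)$, where $g$ is admissible and $\psi$ lies in the row
space $W$ of $m$. With $G'=g$, put
$$\Phi_\varepsilon(y)=\sum_i p_i^*\bigl(G(y_i)+\varepsilon e^{y_i}-x_iy_i\bigr)
\qquad(y\in\mathbb{R}^n,\ \varepsilon\geq0).$$
The convex function $\Phi_0$ has zero gradient at $\psi$. It tends to $+\infty$ as
$|y|\to\infty$, because $g(-\infty)=0<x_i<\infty=g(+\infty)$. So for $\varepsilon>0$ the
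function $\Phi_\varepsilon$ has a minimizer $y^\varepsilon$ on $W$. Define $P^\varepsilon$
by $p_i^\varepsilon=p_i^*(g(y_i^\varepsilon)+\varepsilon e^{y_i^\varepsilon})$. The
gradient of $\Phi_\varepsilon$ at $y^\varepsilon$ is $P^\varepsilon-P^0$, and it is
orthogonal to $W$. Hence $P^\varepsilon\in L_+$. The function $g+\varepsilon\exp$ is
admissible and strictly increasing, so $P^\varepsilon\in S'$. Finally,
$$\Phi_0(y^\varepsilon)\leq\Phi_\varepsilon(y^\varepsilon)\leq\Phi_\varepsilon(\psi)
=\min_{\mathbb{R}^n}\Phi_0+O(\varepsilon).$$
As $\varepsilon\to0$, the points $y^\varepsilon$ therefore stay bounded, and each limit
point $y$ minimizes $\Phi_0$ on $\mathbb{R}^n$, that is, $g(y_i)=x_i$. It follows that
$P^\varepsilon\to P^0$.
\end{proof}

\section{Conclusion}

For positive distributions on a finite state space, the Maxallent theorem comes down to an
alternative for one polytope:
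\begin{enumerate}
\item If $0\in D$, the weights of a vanishing convex combination define a reversible chain
whose velocity at $P^0$ is non-zero and parallel to $L$.
\item If $0\notin D$ and $P^0\neq P^*$, the shortest vector of $D$ is a vector of Lagrange
multipliers. Inequality (\ref{Telescope}) then shows that no chain with equilibrium $P^*$
has such a velocity.
\end{enumerate}
The proof of Theorem~\ref{Main} uses no extreme rays, no cycles and no induction, and it
quotes no separation theorem. The passage to the global order in \cite{Maxallent} relies on
a local description of the reachable sets, proved with the no-retraction theorem and an
invariance argument. Corollary~\ref{Global} needs only one reachable point, which the
inverse function theorem supplies.

At tied ratios it may be necessary to allow flat pieces of $g$, and hence corners of $h$.
By Proposition~\ref{Strict}, this adds to the solutions with strictly increasing $g$
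exactly their limit points in $L_+$.

\section*{Appendix. Decrease of the divergences}

For completeness, we prove the classical inequality \cite{Renyi,Csiszar,Morimoto} used in
Corollary~\ref{Global}. Let $h$ be strictly convex on an interval that contains the ratios
$z_j=p_j/p_j^*$. We claim that $P\succ^0P'$ and $P'\neq P$ imply
$H_h(P'\|P^*)<H_h(P\|P^*)$.

Write $P'=TP$ with $T=e^K$. The columns of $T$ sum to one, and $TP^*=P^*$. For large $a$,
the matrix $K+a\,{\rm Id}$ has non-negative entries. Hence $T=e^{-a}e^{K+a\,{\rm Id}}$ has
non-negative entries and a positive diagonal. The ratio $z_i'=p_i'/p_i^*$ is thus the
average of the numbers $z_j$ with the weights $T_{ij}p_j^*/p_i^*$. By Jensen's inequality,
$$\sum_i p_i^*h(z_i')\leq\sum_{i,j}T_{ij}p_j^*h(z_j)=\sum_j p_j^*h(z_j).$$
Equality requires $z_i'=z_j$ whenever $T_{ij}>0$. Taking $j=i$ gives $P'=P$.

\end{document}
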